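\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\nb}{\overline{n}_l}

\begin{document}

\begin{center}
{\Large\textbf{Loss of the Multilevel Variance Rate in Parameter Estimation\\[2pt] for a Class of Partially Observed McKean-Vlasov Diffusions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article concerns the randomized multilevel parameter estimator of Jasra, Maama and Tempone \cite{jmt}. It couples two runs of stochastic approximation, with time steps $2^{-l}$ and $2^{-l+1}$, whose mean square difference was conjectured to fall geometrically in $l$. We show that this can fail even when the likelihood has a single, non-degenerate stationary point. We treat scalar models with additive noise, a parameter in the mean-field term and observation densities bounded above and below. The iterates are projected onto an interval and the laws are approximated with geometric accuracy. A statistic $\Lambda$ of the data acts as a Lyapunov exponent for the pair of runs. If $\Lambda>0$ and two non-degeneracy conditions hold, then for step sizes $\gamma n^{-\alpha}$, $1/2<\alpha<1$, the mean square difference reaches at least a multiple of $l^{-4\alpha/(1-\alpha)}$. This holds for every non-anticipating coupling of the resampling steps, provided that the levels share their Brownian motions. For $\alpha=1$ the conjectured rate fails when $\gamma\Lambda$ is large. In a linear example with a clipped sensor, the probability that data from the model give $\Lambda>0$ can be arbitrarily close to $1/2$.
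\end{abstract}

\section{Introduction}

We study how far the method of \cite{jmt}, for maximum likelihood estimation in partially observed McKean-Vlasov (MV) stochastic differential equations (SDEs), can be improved. The method follows \cite{ajr}. At level $l$ it runs Markovian stochastic approximation (MSA), driven by a conditional particle filter \cite{adh} with Euler step $\Delta_l=2^{-l}$. Runs at consecutive levels share their Brownian motions and their resampling steps are maximally coupled. The level and the number of iterations are then randomized, in the manner of \cite{rg}.

The theorem of \cite{jmt} concerns the mean of the estimator. For the variance, \cite[Section 3.8]{jmt} conjectures a bound in which level $l$ contributes $\mathcal{O}(\Delta_l^{1/2})$, and the algorithm is tuned accordingly. A bound of this kind is left open for ordinary diffusions in \cite{ajr} and is conjectured for inverse problems in \cite{cjmt}. One might hope to prove it, to raise the exponent with a better resampling coupling such as that of \cite{stj}, and finally to remove the largest level $L$ and with it the bias. We give a class of models in which all three aims meet the same obstruction.

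The closest positive results that we know of are the central limit theorems of \cite{frikha}, for independent noise, and the bounds of \cite{jz} on the asymptotic variance of coupled MSA. In the latter the number of iterations tends to infinity at a fixed level. The randomized estimator also uses short runs, and it is there that we find the loss. On the negative side, synchronously coupled paths of a non-contractive SDE are known to separate and to spoil multilevel Monte Carlo over long time intervals \cite{fg}. The variance caused by mismatched resampling indices in a filter is examined in \cite{bdj}, and \cite[Appendix B]{za} gives an optimizer and a sampler that are separately stable but diverge together. In our setting the time window is fixed, the signal may be contractive, and each run settles near the maximizer. The instability appears only in the difference of the two runs.

Informally, the reason is as follows. The pull of MSA towards the maximizer has two parts: the change of the score along a fixed Brownian path, and the change in which path is selected. While two runs select the same paths, only the first part acts on their difference. Its mean is a statistic $\Lambda$ that can have either sign. For linear Gaussian models $\Lambda$ is the expected minus the observed Fisher information, the quantity studied by Efron and Hinkley \cite{eh}. If $\Lambda>0$, selecting the same paths drives the runs apart, and selecting different paths adds noise to their difference.

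We work with scalar models with additive noise, a parameter in the mean-field term, a single stationary point and observation densities bounded above and below. The iterates are projected and the error in the laws is at most a power of $\Delta_l$; see (A1-4) below. With step sizes $\gamma n^{-\alpha}$ we prove the following.
\begin{itemize}
\item Suppose that $\Lambda>0$ and $1/2<\alpha<1$. For every non-anticipating coupling of the resampling steps, the largest mean square difference between the runs decays at most polynomially in $l$. Without truncation of the level, finite variance then forces every positive moment of the cost to be infinite.
\item If $\alpha=1$ and $\gamma\Lambda$ is large enough, no exponent of $\Delta_l$ above $4/(2+\gamma\Lambda)$ is possible.
\item For the maximal coupling, $\alpha<1$ and laws accurate to $\mathcal{O}(\Delta_l)$, a positive $\Lambda$ is the exact rate of separation. If $\Lambda<0$, maximally coupled runs stay within a power of $\Delta_l$, with high probability, for a number of iterations that is exponential in $l$.
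\item We verify the assumptions for a linear MV model with a clipped sensor, using the particle systems and finite differences of \cite{jmt} with geometrically many particles. This disproves the conjectured bound.
\end{itemize}

Section \ref{sec:problem} gives the model and the assumptions. Section \ref{sec:meth} describes the algorithm and states our results, and Section \ref{sec:ex} treats the example. All proofs are in Appendix \ref{app}.

\section{Problem Formulation}\label{sec:problem}

\subsection{Model}

Let $\Theta$ be a compact interval and $T\in\mathbb{N}$. For $\theta\in\Theta$ consider the scalar equation
\begin{equation}\label{eq:sde}
dX_s=\{b(X_s)+u_s(\theta)\}ds+dW_s,\qquad u_s(\theta)=f_\theta\Big(\int\xi_\theta(x)\mu_{s,\theta}(dx)\Big),\qquad X_0=x_0,
\end{equation}
where $\mu_{s,\theta}$ is the law of $X_s$. Given $X$, the observations $y_1,\dots,y_T$ are independent, with likelihoods $G_t(X_t)=G(X_t,y_t)$.

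Dots denote derivatives in $\theta$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,T]$, and a subscript $t$ restricts them to the \emph{block} $[t-1,t]$. Paths are continuous and start at zero. For a path $w$ and $v\in L^2[0,T]$, let $w\oplus v$ be the path $s\mapsto w_s+\int_0^sv_r\,dr$. If $v$ is piecewise smooth, then $\int v\,dw$ is defined for every path by integration by parts. For a path $z$, let $\X(z)$ solve $x_s=x_0+\int_0^sb(x_r)dr+z_s$.

Let $\nu$ be Wiener measure. The log-likelihood $\ell$ and the posterior law $\pi_\theta$ of the driving noise are given by
\begin{equation}\label{eq:pi}
\pi_\theta(dw)=e^{-\ell(\theta)}\prod_{t=1}^TG_t\big(\X_t(w\oplus u(\theta))\big)\,\nu(dw).
\end{equation}
We make the following assumptions on the model.
\begin{itemize}
\item[(\textbf{A1})] $b$ is Lipschitz and $(s,\theta)\mapsto u_s(\theta)$ is smooth. Each $G_t$ is Lipschitz, bounded and bounded away from zero.
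\item[(\textbf{A2})] There is an interior point $\ts$ of $\Theta$ with $(\theta-\ts)\dot\ell(\theta)<0$ for all $\theta\neq\ts$. Moreover $\|\dot u(\ts)\|_t>0$ for $t=1,\dots,T$.
\end{itemize}
The Cameron-Martin formula gives Fisher's identity $\dot\ell(\theta)=\pi_\theta\big(\int_0^T\dot u(\theta)\,dw\big)$. The central quantity of this article is
\begin{equation}\label{eq:Lambda}
\Lambda=\pi_{\ts}\Big(\int_0^T\ddot u(\ts)\,dw\Big).
\end{equation}
Without interaction $u(\theta)$ is constant in time, so $\ddot u(\ts)$ is a multiple of $\dot u(\ts)$ and $\Lambda=0$. Within the class \eqref{eq:sde}, a non-zero $\Lambda$ is thus an effect of the mean field.

\subsection{Time Discretization}

Let $\X^l(z)$ be the Euler approximation of $\X(z)$ with step $\Delta_l=2^{-l}$. It depends on $z$ only through its values on the level-$l$ grid.

Each iteration in \cite{jmt} simulates systems of $N_l$ interacting particles to produce three objects: an approximation $U^l(\theta)$ of $u(\theta)$ for the filter, a second approximation $\widetilde U^l(\theta)$ for the score, and a finite-difference approximation $V^l(\theta)$ of $\dot u(\theta)$. We allow any random triple $(U^l,\widetilde U^l,V^l)$ of twice continuously differentiable maps from $\Theta$ to the step functions on the level-$l$ grid. Let $\mathcal{P}_lv$ denote $v$ minus its averages over the cells of the level-$(l-1)$ grid.
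\begin{itemize}
\item[(\textbf{A3})] There is a $\kappa\in(0,1]$ such that, for every $q\geq1$ and $j\in\{0,1,2\}$,
$$
\sup_{\theta\in\Theta}\E\Big[\|\partial_\theta^j(U^l-u)(\theta)\|^q+\|\partial_\theta^j(\widetilde U^l-u)(\theta)\|^q+\|\partial_\theta^j(V^l-\dot u)(\theta)\|^q\Big]\leq C_q\Delta_l^{\kappa q}.
$$
\item[(\textbf{A4})] $\displaystyle\lim_{\delta\downarrow0}\limsup_{l\to\infty}\sup_{\theta\in\Theta}\PP\big(\|\mathcal{P}_lV^l(\theta)\|\leq\delta\Delta_l\big)=0$.
\end{itemize}
Assumption (A3) says that the approximations converge at a geometric rate. Assumption (A4) says that the level-$l$ score does use the finer grid. Both are verified for the example in Section \ref{sec:ex}.

\section{Methodology and Theory}\label{sec:meth}

\subsection{Stochastic Approximation}

Fix $M\geq2$, $\theta_0\in\Theta$, $\gamma>0$ and $\alpha\in(1/2,1]$, and set
$$
\gamma_n=\gamma n^{-\alpha},\qquad\Gamma_n=\gamma_1+\dots+\gamma_n.
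$$
We write Procedure 1 of \cite{jmt} in terms of a driving path $Z_k$, so that the retained trajectory is $\X^l(Z_k)$. Iteration $k\geq0$ has an input $\omega_k$. It consists of a copy $(U_k,\widetilde U_k,V_k)$ of the triple and, independently of it, independent Brownian motions $W_k^1,\dots,W_k^{M-1}$. The inputs are i.i.d. Set $Z_0=W_0^1\oplus U_0(\theta_0)$ and for $k\geq1$ do the following.
\begin{enumerate}
\item For $t=1,\dots,T$ form $M$ paths on $[0,t]$. Path $M$ is the restriction of $Z_{k-1}$. If $t>1$, each $i<M$ independently draws an ancestor among the $M$ paths at time $t-1$, with weights $G_{t-1}(\X^l_{t-1}(\cdot))$. On block $t$, path $i<M$ has the increments of $W_k^i\oplus U_k(\theta_{k-1})$.
\item Draw $Z_k$ among the $M$ final paths, with weights $G_T(\X^l_T(\cdot))$.
\item With $\Pi$ the projection onto $\Theta$, set
$$
H_k=\int_0^TV_k(\theta_{k-1})\,dZ_k-\langle V_k(\theta_{k-1}),\widetilde U_k(\theta_{k-1})\rangle,\qquad\theta_k=\Pi(\theta_{k-1}+\gamma_kH_k).
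$$
\end{enumerate}
Here $H_k$ is the score of \cite{jmt} for the model \eqref{eq:sde}. We keep the iterates bounded by projection, where the theory in \cite{jmt} uses reprojection.

\subsection{Couplings and the Estimator}

To couple levels $l$ and $l-1$, let $\omega_k$ contain a triple for each level, with an arbitrary joint law, and let the levels share $\theta_0$ and the $W_k^i$. The \emph{indices} of an iteration are the draws in Steps 1 and 2. We call a coupling \emph{admissible} if the inputs and indices are adapted to a filtration $(\F_k)$ such that
\begin{itemize}
\item $\omega_k$ is independent of $\F_{k-1}$;
\item given $\F_{k-1}$ and $\omega_k$, the indices of each level have the law prescribed in Steps 1 and 2.
\end{itemize}
The joint law of the two sets of indices is otherwise free, and may depend on the whole past. The \emph{maximal coupling}, used in \cite{jmt}, draws each pair of corresponding indices from a maximal coupling of their laws. It is admissible, as are couplings of the indices by sorting or optimal transport.

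Let $D_n^l=\theta_n^l-\theta_n^{l-1}$ be the difference of the coupled iterates, with $D_n^0=\theta_n^0$. As recommended in \cite{jmt} we take $T_p=2^p$, and we put $\Xi_{l,0}=D^l_{T_0}$ and $\Xi_{l,p}=D^l_{T_p}-D^l_{T_{p-1}}$. The estimator is
$$
\widehat\theta_\star=\frac{\Xi_{l,p}}{\PP_L(l)\PP_P(p)},
$$
where $l$ and $p$ are drawn independently from positive mass functions $\PP_L$ on $\{0,\dots,L\}$ and $\PP_P$ on $\mathbb{N}_0$. Its second moment is $\sum_{l,p}\E[\Xi_{l,p}^2]/\{\PP_L(l)\PP_P(p)\}$. Read term by term, the conjecture of \cite{jmt} is that
\begin{equation}\label{eq:conj}
\E[\Xi_{l,p}^2]\leq C\Big(\frac{\Delta_l^{1/2}}{T_p}+\frac{L\Delta_l}{N_l}\Big),\qquad1\leq l\leq L,\quad p\geq0,
\end{equation}
with $C$ independent of $l,p,L$. We use this form because the weighted sum displayed in \cite{jmt} is infinite as printed, its last term having no decay in $p$.

\subsection{Theory}

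Set $\nb=\lfloor\Delta_l^{-\kappa/3}\rfloor$. Our main result bounds the probability that the two runs are close.

\begin{theorem}\label{thm:lower}
Assume (A1-4) and $\Lambda>0$. For any $\lambda\in(0,\Lambda)$ and $\epsilon>0$ there is a $C<\infty$ such that, for every $l\geq C$, every admissible coupling, every $C\leq n\leq\nb$ and every $\eta>0$,
$$
\PP\big(|D_n^l|\leq\eta\big)\leq\epsilon+C\eta\Big(\frac1{\gamma_n^2}+\frac1{\Delta_le^{\lambda\Gamma_n}}\Big).
$$
\end{theorem}

Thus $|D_n^l|$ is at least of order $\min\{\gamma_n^2,\Delta_le^{\lambda\Gamma_n}\}$, and the first of these does not involve the level. The next result shows that $\Lambda$ is the right quantity.

\begin{theorem}\label{thm:upper}
Assume (A1-3) and use the maximal coupling. Let $\lambda\geq0$ satisfy $\lambda>\Lambda$, and let $0<\kappa'<\kappa$. With probability tending to one as $l\to\infty$,
$$
|D_n^l|\leq\Delta_l^{\kappa'}e^{\lambda\Gamma_n}
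$$
for all $n\leq\nb$ for which the right-hand side is at most $1/n$. In particular, if $\Lambda<0$ then $\max_{n\leq\nb}|D_n^l|\leq\Delta_l^{\kappa'}$ with probability tending to one.
\end{theorem}

\begin{cor}\label{cor:exact}
Assume (A1-4) with $\kappa=1$, let $\Lambda>0$ and $\alpha<1$, and use the maximal coupling. If $\Gamma_{n_l}/l\to x\in(0,\infty)$, then
$$
\frac1l\log|D^l_{n_l}|\longrightarrow\min\{0,\;x\Lambda-\log2\}\quad\text{in probability}.
$$
\end{cor}

For the estimator, set $v_l=\max_{p\leq l}\E[(D^l_{T_p})^2]$.

\begin{cor}\label{cor:var}
Assume (A1-4) and $\Lambda>0$, and use any admissible couplings. For all $\PP_L$ and $\PP_P$, and $L$ finite or infinite,
\begin{equation}\label{eq:second}
\E[\widehat\theta_\star^{\,2}]\geq\sum_{l=1}^L\frac{v_l}{\PP_L(l)}.
\end{equation}
\begin{enumerate}
\item If $\alpha<1$, there is a $c>0$ with $v_l\geq c\,l^{-4\alpha/(1-\alpha)}$ for all large $l$, and \eqref{eq:conj} is false. If also $L=\infty$ and $\E[\widehat\theta_\star^{\,2}]<\infty$, then $\sum_l\PP_L(l)\Delta_l^{-\delta}=\infty$ for every $\delta>0$.
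\item If $\alpha=1$ and $2+\gamma\Lambda>3/\kappa$, then for every $\beta>4/(2+\gamma\Lambda)$ we have $v_l\geq\Delta_l^\beta$ for all large $l$. If also $\gamma\Lambda>6$, then \eqref{eq:conj} is false.
\end{enumerate}
\end{cor}

\subsection{Discussion}

One iteration at level $l$ has a cost $\mathcal{C}_l\geq\Delta_l^{-1}$. In case 1 of Corollary \ref{cor:var}, an untruncated estimator of finite variance therefore has a cost with no finite moment of positive order. For large finite $L$, the last term of \eqref{eq:second} gives
$$
\E[\widehat\theta_\star^{\,2}]\times\E[\textrm{cost}]\geq c\,\mathcal{C}_L\,L^{-4\alpha/(1-\alpha)}.
$$
On this measure, randomizing the level reduces the cost of the finest level by at most a power of $L$. Increasing $N_l$, or choosing a larger fixed $M$, does not remove the obstruction, since $\Lambda$ depends on neither.

Several cases are not covered. For $\alpha=1$ and $\gamma\Lambda\leq6$ we do not decide \eqref{eq:conj}, and Theorem \ref{thm:upper} is a statement in probability only. We do not claim that the power $4\alpha/(1-\alpha)$ is optimal. The choice $N_l=lL$ suggested in \cite{jmt} grows too slowly for (A3); our counterexample uses larger $N_l$, for which \eqref{eq:conj} is also asserted. Finally, the results leave open methods that change the score, the coupling of the Brownian motions, or let the step sizes or the $T_p$ depend on the level.

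\section{A Linear Example}\label{sec:ex}

\subsection{Model}

Let $T=2$ and $x_0>0$, and consider
\begin{equation}\label{eq:lin}
dX_s=(-X_s+\theta\,\E[X_s])\,ds+dW_s,\qquad Y_t\,|\,X\sim\mathcal{N}\big(\max\{-R,\min\{X_t,R\}\},1\big).
\end{equation}
Here $u_s(\theta)=\theta x_0e^{(\theta-1)s}$. The sensor is clipped at $R$ so that $G_t$ is bounded below, as is also assumed in \cite{jmt}. Let $\overline X(\theta)$ be the empirical mean of the Euler system of $N_l$ particles. The approximations of \cite{jmt} are
$$
\widetilde U^l(\theta)=\theta\overline X(\theta),\qquad V^l(\theta)=\overline X(\theta)+\theta\,\frac{\overline X(\theta)-\overline X'(\theta-\Delta_l)}{\Delta_l},
$$
with $U^l$ an independent copy of $\widetilde U^l$. The rerun $\overline X'$ may use new Brownian motions or those of $\overline X$. For some $\kappa\in(0,1]$, we take $N_l\geq\Delta_l^{-2-2\kappa}$ in the first case and $N_l\geq\Delta_l^{-2\kappa}$ in the second.

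\subsection{Results}

Write $J=-\ddot\ell(\ts)$ for the observed information. When $R=\infty$ the data are Gaussian, with a covariance $\Sigma$ that does not depend on $\theta$ and with mean $\mathsf{m}_t(\theta)=x_0e^{-t}+\int_0^te^{s-t}u_s(\theta)ds$. Since $\mathrm{Cov}(\int\ddot u\,dW,Y_t)=\ddot{\mathsf{m}}_t$, Gaussian conditioning gives, at $\ts$,
\begin{equation}\label{eq:IJ}
\Lambda=\ddot{\mathsf{m}}^\top\Sigma^{-1}(y-\mathsf{m})=I-J,
\end{equation}
where $I=\dot{\mathsf{m}}^\top\Sigma^{-1}\dot{\mathsf{m}}$ is the expected information. Large finite $R$ is a small perturbation of this case.

\begin{prop}\label{prop:ex}
For the model \eqref{eq:lin} with $R<\infty$ and $N_l$ as above, (A1), (A3) and (A4) hold for all data. Moreover:
\begin{enumerate}
\item For $x_0=1$ and any $A>0$ there are $\Theta$, $R<\infty$ and a non-empty open set of data on which (A2) holds and $\Lambda>AJ>0$.
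\item For any $\theta_\circ\in\mathbb{R}$ and $\epsilon>0$ there are $\Theta\ni\theta_\circ$, $x_0$ and $R<\infty$ with the following property. For data drawn from \eqref{eq:lin} at $\theta_\circ$, each of the events $\{$(A2) holds, $\Lambda>0\}$ and $\{$(A2) holds, $\Lambda<0\}$ has probability at least $1/2-\epsilon$.
\end{enumerate}
\end{prop}

Take $A=12$ and $N_l\geq\Delta_l^{-3}$, so that $\kappa=1/2$ is allowed. On the open set in part 1, Corollary \ref{cor:var} shows that \eqref{eq:conj} fails for every $\alpha\in(1/2,1)$ and $\gamma>0$. It also fails for $\alpha=1$ and every $\gamma\geq1/(2J)$. This includes the whole range $2\gamma J>1$ in which one usually obtains the mean square rate $1/n$ for stochastic approximation \cite{bmp}. Part 2 shows that for $\alpha<1$ the failure does not need unusual data.

\appendix

\section{Theoretical Results}\label{app}

\subsection{Structure}

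Section \ref{app:not} sets up notation. In Section \ref{app:tech}, the first two lemmas show that a single run behaves regularly, uniformly in the level. They follow standard lines in stochastic approximation \cite{bmp}. The other two are deterministic and describe how a regular run responds to a perturbation. The remaining sections prove the stated results. Using noise along an unstable direction to exclude closeness is a classical idea, see e.g.~\cite{pem}. Here the coupling may react to that noise, and Section \ref{app:lower} deals with this by considering the last iteration at which the runs select differently.

\subsection{Notations}\label{app:not}

Until Section \ref{app:ex} we assume (A1-3). A \emph{run} is the run at level $l$ or at level $l-1$, and all iteration numbers are at most $\nb$. Constants $C,c>0$ do not depend on $l$, the iteration, the coupling, or the numbers $m,\rho$ introduced below. Constants $C'$ may depend on $m$ and on the tolerances. Fix $\kappa_1\in(\kappa/2,\kappa)$ and put $e_l=\Delta_l^{\kappa_1}$. By the choice of $\nb$,
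\begin{equation}\label{eq:small}
e_l+\Delta_l^{2/5}\leq C\gamma_k,\qquad1\leq k\leq\nb.
\end{equation}
Let $\mathrm{osc}(z)=\sup_{|s-r|\leq2\Delta_l}|z_s-z_r|$. Gronwall's lemma and $\Delta_l\|z\|_\infty\leq C\,\mathrm{osc}(z)$ give, for $l'\in\{l-1,l\}$ and integer $t\leq T$,
\begin{equation}\label{eq:euler}
|\X^{l'}_t(z)-\X^{l'}_t(z')|+|\X_t(z)-\X_t(z')|\leq C\|z-z'\|_\infty,\qquad|\X^{l'}_t(z)-\X_t(z)|\leq C\{\mathrm{osc}(z)+\Delta_l\}.
\end{equation}

The \emph{lineage} $B_k\in\{1,\dots,M\}^T$ lists the labels, at times $1,\dots,T$, of the path selected at iteration $k$ and its ancestors. Write $\mathbf{1}=(1,\dots,1)$ and set $B_0=\mathbf{1}$, $\theta_{-1}=\theta_0$. A \emph{record} is a sequence of inputs and lineages. It determines the run.

Let $\sigma(k,t)$ be the last $j\leq k$ with $B_j(t)<M$; this is the iteration at which block $t$ of $Z_k$ was generated. If $B_j(t)=M$ then $B_j(1)=M$, so $\sigma(k,t)\geq\sigma(k,1)$. By (A1), given the past and the current input, the lineage is $\mathbf{1}$ with probability at least some $c_0>0$. Hence the age $A_k=k-\sigma(k,1)$ satisfies
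\begin{equation}\label{eq:age}
\PP(A_k\geq j)\leq(1-c_0)^j.
\end{equation}
Let $\Wb_k$ be the path whose increments on block $t$ are those of $W_j^{B_j(t)}$, where $j=\sigma(k,t)$. With $\iota(k,0)=k-1$ and $\iota(k,t)=\sigma(k,t)-1$, we have $H_k=\Psi_k(\theta_{\iota(k,0)},\dots,\theta_{\iota(k,T)})$, where
\begin{equation}\label{eq:Psi}
\Psi_k(\vartheta_0,\dots,\vartheta_T)=\int_0^TV_k(\vartheta_0)\,d\Wb_k+\sum_{t=1}^T\big\langle V_k(\vartheta_0),U_{\sigma(k,t)}(\vartheta_t)-\widetilde U_k(\vartheta_0)\big\rangle_t.
\end{equation}

The \emph{errors up to $n$} are the following functions of $\theta$, together with their first derivatives:
$$
U_k-u,\quad\widetilde U_k-u,\quad V_k-\dot u,\quad\int_{t-1}^t(V_k-\dot u)\,dW_j^i\qquad(0\leq j\leq k\leq n,\ i<M,\ t\leq T).
$$
The supremum over $\Theta$ of the norm of each error is $\mathcal{O}(\Delta_l^\kappa)$ in every $L^q$. This follows from (A3), the independence of $V_k$ and $W_j^i$, and the inequality $\sup_\Theta|g|\leq C\int_\Theta(|g|+|\dot g|)$. In \eqref{eq:Psi}, bound each block by a sum over its possible labels and times of generation. This gives $|H_k|+\|\Wb_k\|_\infty\leq\sum_{j\leq k}\mathbb{I}\{A_k\geq j\}\chi_{k,j}$, where the $\chi_{k,j}$ have uniformly bounded moments of each order. By \eqref{eq:age} and H\"older's inequality,
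\begin{equation}\label{eq:mom}
\E\big[|H_k|^q+\|\Wb_k\|_\infty^q\big]\leq C_q,\qquad q\geq1.
\end{equation}

Finally, set
$$
F_1(\theta,w)=\int_0^T\dot u(\theta)\,dw,\qquad F_2(\theta,w)=\int_0^T\ddot u(\theta)\,dw,\qquad F_3(\theta,w)=\|w\|_\infty.
$$
Each such $F$, and its Lipschitz constant in $\theta$, is bounded by $C\|w\|_\infty$. The density in \eqref{eq:pi} is bounded and Lipschitz in $\theta$, uniformly in $w$. Hence $\overline F(\theta)=\pi_\theta(F(\theta,\cdot))$ is Lipschitz. Note that $\overline F_1=\dot\ell$ and $\overline F_2(\ts)=\Lambda$. Put $\mathcal{E}_k(F)=F(\theta_{k-1},\Wb_k)-\overline F(\theta_{k-1})$.

\subsection{Technical Results}\label{app:tech}

\begin{lem}\label{lem:avg}
For $F\in\{F_1,F_2,F_3\}$ and all large $m$,
$$
\E\Big[\max_{m\leq n\leq\nb}\Big|\sum_{k=m+1}^n\gamma_k\mathcal{E}_k(F)\Big|\Big]\leq Cm^{-c}.
$$
\end{lem}

\begin{proof}
The statement concerns the law of one run, say at level $l$. Let $K\geq m$, $K<k\leq2K$ and $r=\lceil\log^2K\rceil\leq K/2$. Condition on $\F_{k-r}$ and write $\theta=\theta_{k-r}$. By \eqref{eq:mom}, $\theta_j-\theta$ is $\mathcal{O}(r\gamma_K)$ in $L^2$ for $k-r\leq j\leq k$.

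Start a second chain $Z^\circ$ from $Z_{k-r}$, using the same Brownian motions but with $U_j(\theta_{j-1})$ replaced by $u(\theta)$. This is an ordinary conditional particle filter, which leaves the smoothing distribution of its model invariant \cite[Theorem 5]{adh}. Here that distribution is the law of $w\oplus u(\theta)$ for $w\sim\pi^l_\theta$, where $\pi_\theta^l$ is defined as in \eqref{eq:pi} with $\X^l$ in place of $\X$. The kernel dominates $c_0$ times the law of $W\oplus u(\theta)$. So the law of $Z_k^\circ$ is within $(1-c_0)^r$ of the invariant law in total variation. By \eqref{eq:euler}, $\pi^l_\theta$ is within $C\Delta_l^{2/5}$ of $\pi_\theta$.

Couple the indices of the two chains maximally. While these agree, corresponding paths differ in supremum norm by at most $C\sum_{j=k-r+1}^k\|U_j(\theta_{j-1})-u(\theta)\|$. By (A3) and \eqref{eq:small}, this has mean at most $Cr^2\gamma_K$. The normalized weights are Lipschitz in the paths, by (A1) and \eqref{eq:euler}. Hence some index differs with probability at most $Cr^3\gamma_K$. If none differs and $A_k<r$, then $Z^\circ_k=\Wb_k\oplus u(\theta)$.

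Using \eqref{eq:small} and \eqref{eq:age}, we can therefore construct $W^\circ$, with law $\pi_\theta$ given $\F_{k-r}$, such that $\PP(W^\circ\neq\Wb_k)\leq Cr^3\gamma_K$. The Lipschitz bounds, \eqref{eq:mom} and H\"older's inequality give, for each $a\in(0,1)$,
$$
\E\big|\E[\mathcal{E}_k(F)\,|\,\F_{k-r}]\big|\leq C_ar^3\gamma_K^a.
$$
Along each residue class modulo $r$, the variables $\mathcal{E}_k(F)-\E[\mathcal{E}_k(F)|\F_{k-r}]$ are martingale differences, bounded in $L^2$. By Doob's inequality, the largest partial sum of $\gamma_k\mathcal{E}_k(F)$ over $(K,2K]$ has mean modulus at most
$$
CrK^{1/2-\alpha}+C_ar^3K^{1-\alpha(1+a)}.
$$
Since $\alpha>1/2$, this is at most $CK^{-c}$ for $a$ close to one. Sum over $K=m,2m,4m,\dots$.
\end{proof}

Let $\rho\in(0,1)$ be such that $\mathsf{N}_\rho=[\ts-\rho,\ts+\rho]$ lies in the interior of $\Theta$. Given $m$ and $\rho$, call a record \emph{regular up to $n$} if:
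\begin{itemize}
\item[(R1)] all errors up to $n$ are bounded by $e_l$ on $\Theta$;
\item[(R2)] $A_k\leq\log^2k$ and $\|\Wb_k\|_\infty\leq\log k$ for $m\leq k\leq n$;
\item[(R3)] $\theta_k\in\mathsf{N}_\rho$ for $m/2\leq k\leq n$;
\item[(R4)] $|\sum_{i=j+1}^k\gamma_i\mathcal{E}_i(F)|\leq1$ for $m\leq j\leq k\leq n$ and $F\in\{F_2,F_3\}$.
\end{itemize}
For a regular record, large $m$ and $m\leq k\leq n$, the projection is inactive at iteration $k$ and all the $\theta_{\iota(k,t)}$ lie in $\mathsf{N}_\rho$.

\begin{lem}\label{lem:reg}
Fix $\rho$ and $\epsilon>0$. If $m$ is large, and $l$ is large given $m$, then each run is regular up to $\nb$ with probability at least $1-\epsilon$.
\end{lem}

\begin{proof}
By Markov's inequality (R1) fails with probability at most $C_q\nb^2\Delta_l^{(\kappa-\kappa_1)q}$, which tends to zero for large $q$. We have $\|\Wb_k\|_\infty\leq2T\max_{j\leq k,\,i}\|W_j^i\|_\infty$. Together with \eqref{eq:age}, this shows that (R2) fails with probability at most $\sum_{k\geq m}Cke^{-c\log^2k}$. Lemma \ref{lem:avg} deals with (R4).

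For (R3), suppose that (R1) holds and that (R2) holds from a large index $m_0$ onwards. Then $|H_k|\leq C\log k$ for $k\geq m_0$, and so $|\theta_{\iota(k,t)}-\theta_{k-1}|\leq C\gamma_k\log^3k$ for $k\geq2m_0$. For such $k$, \eqref{eq:Psi} and \eqref{eq:small} give $|H_k-F_1(\theta_{k-1},\Wb_k)|\leq C\gamma_k\log^3k$. As $\sum_k\gamma_k^2\log^3k<\infty$, Lemma \ref{lem:avg} lets us fix $m_0$ so that $\gamma_{2m_0}\sup|\dot\ell|\leq\rho/4$ and, for large $l$ and with probability at least $1-\epsilon/2$,
$$
\Big|\sum_{i=j+1}^k\gamma_i\{H_i-\dot\ell(\theta_{i-1})\}\Big|\leq\rho/4\qquad\text{for all }2m_0\leq j\leq k\leq\nb.
$$
On this event suppose that $\theta_k>\ts+\rho$ for some $k\geq m/2>2m_0$. Let $j$ be the last index in $[2m_0,k)$ with $\theta_j\leq\ts+\rho/2$, or $j=2m_0$ if there is none. For $j<i\leq k$ the iterate $\theta_i$ is not the left endpoint of $\Theta$, so $\theta_i\leq\theta_{i-1}+\gamma_iH_i$. With $g=\inf_{|\theta-\ts|\geq\rho/2}|\dot\ell(\theta)|>0$ we obtain
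$$
\theta_k\leq\theta_j+\rho/2-g\,(\Gamma_k-\Gamma_{j+1}).
$$
If $\theta_j\leq\ts+\rho/2$ this is a contradiction. If $j=2m_0$ it is a contradiction for large $m$, since $\Gamma_k\to\infty$. The case $\theta_k<\ts-\rho$ is symmetric.
\end{proof}

\begin{lem}\label{lem:imp}
Let $\delta>0$. The following holds if $\rho$ is small, $m$ is large and $e_l\leq\rho$. Take a record that is regular up to $n$. For $m\leq k\leq n$ let $(a_{k,0},\dots,a_{k,T})$ be the gradient of $\Psi_k$ at any point of $\mathsf{N}_\rho^{T+1}$. Suppose that $d_k=0$ for $k<m$ and
\begin{equation}\label{eq:rec}
d_k=d_{k-1}+\gamma_k\sum_{t=0}^Ta_{k,t}\,d_{\iota(k,t)}+h_k,\qquad m\leq k\leq n.
\end{equation}
Then $d_n=\sum_{j=m}^n\Phi_{j,n}h_j$, where
$$
c\,e^{(\Lambda-\delta)(\Gamma_n-\Gamma_j)}\leq\Phi_{j,n}\leq Ce^{(\Lambda+\delta)(\Gamma_n-\Gamma_j)}.
$$
\end{lem}

\begin{proof}
Differentiate \eqref{eq:Psi} and use (R1) and (R3). For $t\geq1$ we find
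\begin{align*}
a_{k,t}&=\|\dot u(\ts)\|_t^2+\mathcal{O}(\rho),\\
a_{k,0}&=F_2(\theta_{k-1},\Wb_k)-\|\dot u(\ts)\|^2+\mathcal{O}\big(\rho(1+\|\Wb_k\|_\infty)\big).
\end{align*}
The squared norms cancel in $a_k=\sum_{t=0}^Ta_{k,t}$. By (R2)-(R4), and since $\overline F_2=\Lambda+\mathcal{O}(\rho)$ on $\mathsf{N}_\rho$ and $\overline F_3$ is bounded,
\begin{equation}\label{eq:coef}
\sum_{t=0}^T|a_{k,t}|\leq C_1\log k,\qquad\Big|\sum_{k=j+1}^n\gamma_k(a_k-\Lambda)\Big|\leq C+C\rho\,(\Gamma_n-\Gamma_j).
\end{equation}

By linearity $\Phi_{j,n}=\Phi_n$, where $(\Phi_k)$ solves \eqref{eq:rec} with $h_k=\mathbb{I}\{k=j\}$. We show by induction that $\Phi_k>0$ and $|\Phi_k/\Phi_{k-1}-1|\leq2C_1\gamma_k\log k$ for $k>j$. Suppose that this holds before $k$, and let $i=\iota(k,t)$. By (R2), $0\leq k-1-i\leq\log^2k$. If $i<j$ then $\Phi_i=0$. Otherwise the hypothesis gives
$$
|\Phi_i/\Phi_{k-1}-1|\leq C\gamma_k\log^3k\leq1
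$$
for large $m$. In both cases $0\leq\Phi_i\leq2\Phi_{k-1}$, and \eqref{eq:rec} gives the claim at $k$.

The case $i<j$ occurs only for $k\leq j+2\log^2j$. For these $k$, both $\log(\Phi_k/\Phi_{k-1})$ and $\gamma_ka_k$ are $\mathcal{O}(\gamma_j\log j)$. For all other $k$ the last display gives $\log(\Phi_k/\Phi_{k-1})=\gamma_ka_k+\mathcal{O}(\gamma_k^2\log^4k)$. Hence $|\log\Phi_n-\sum_{k=j+1}^n\gamma_ka_k|\leq C$. Now use \eqref{eq:coef} with $C\rho\leq\delta$.
\end{proof}

Let $\varphi_t=\dot u(\ts)\mathbb{I}_{[t-1,t]}/\|\dot u(\ts)\|_t$, which is well defined by (A2).

\begin{lem}\label{lem:sep}
Let $\delta,\rho,m,l$ be as in Lemma \ref{lem:imp}, with $\rho$ small, and let $m\leq j\leq n$. Take two records at the same level, both regular up to $n$. Suppose that they are identical except that $W_j^i$ in the first is replaced by $W_j^i\oplus z\varphi$ in the second, where $z>0$. Denote their iterates by $\theta_k$ and $\widetilde\theta_k$.
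\begin{enumerate}
\item If $B_j(t)=i$ and $\varphi=\varphi_t$, then $\widetilde\theta_n-\theta_n\geq cz\gamma_je^{(\Lambda-\delta)(\Gamma_n-\Gamma_j)}$.
\item If $j<n$, $B_j=B_{j+1}=\mathbf{1}$, $i=1$ and $\langle V_j(\theta_{j-1}),\varphi\rangle\geq0$, then
$$
\widetilde\theta_n-\theta_n\geq cz\gamma_j\langle V_j(\theta_{j-1}),\varphi\rangle\,e^{(\Lambda-\delta)(\Gamma_n-\Gamma_j)}.
$$
\end{enumerate}
\end{lem}

\begin{proof}
The difference $d_k=\widetilde\theta_k-\theta_k$ vanishes for $k<j$. By \eqref{eq:Psi} and the mean value theorem it satisfies \eqref{eq:rec} for the first record. The forcing is $h_k=z\gamma_k\langle V_k(\widetilde\theta_{k-1}),\varphi\rangle$ while the altered increments are part of $\Wb_k$, and $h_k=0$ otherwise.

In case 1 these increments are present exactly when $\sigma(k,t)=j$. By (R1) and (R3) the inner product equals $\|\dot u(\ts)\|_t+\mathcal{O}(\rho)$, which is at least $c$. In case 2 they are present only at $k=j$, where $\widetilde\theta_{j-1}=\theta_{j-1}$. In both cases every $h_k$ is non-negative, so $d_n\geq\Phi_{j,n}h_j$.
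\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Take $\delta=\Lambda-\lambda$ and $\rho$ as in Lemma \ref{lem:sep}. By Lemma \ref{lem:reg}, fix a large $m$ such that, for large $l$, both runs are regular up to $\nb$ except with probability $\epsilon/2$. We also require $(1-c_0^2)^{\lfloor m/2\rfloor}\leq\epsilon/4$. Let $2m\leq n\leq\nb$.

\emph{Step 1: integrating out one Gaussian coordinate.} Fix $j\in[m,n]$. Call one level the \emph{follower} and the other the \emph{leader}, and fix lineages $\mathbf{i}$ for the follower and $\mathbf{i}'$ for the leader. Let $\mathsf{E}$ be the event that
\begin{itemize}
\item the lineages at iteration $j$ are $\mathbf{i}$ and $\mathbf{i}'$;
\item the two levels have equal lineages at iterations $j+1,\dots,n$;
\item the follower is regular up to $n$, and $|D_n^l|\leq\eta$.
\end{itemize}
Let $\mathscr{G}$ be generated by $\F_{j-1}$ and the triples in $\omega_j$. Fix $i<M$ and a $\mathscr{G}$-measurable unit vector $\varphi\in L^2[0,T]$. Put
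$$
\zeta=\int_0^T\varphi\,dW_j^i,\qquad W^\perp=W_j^i\oplus(-\zeta\varphi).
$$
Let $\mathscr{H}$ be generated by $\mathscr{G}$, $W^\perp$ and the other Brownian motions in $\omega_j$. Then $\zeta$ is standard normal and independent of $\mathscr{H}$.

The \emph{state} of a run is its parameter together with the values of its path on its own grid. Let $S$ be the state that the leader would have after iteration $j$ if it used $\mathbf{i}'$. Suppose that
\begin{equation}\label{eq:meas}
S\text{ is }\mathscr{H}\text{-measurable}.
\end{equation}
Let $\Upsilon$ consist of the inputs and the leader's lineages at iterations $j+1,\dots,n$. By admissibility, the law of $\Upsilon$ given $\F_j$ is a kernel $Q$ evaluated at the leader's state after iteration $j$. It does not depend on the follower. If that state is $S$, the leader's iterate at time $n$ is a function $\theta'(S,\Upsilon)$.

For $z\in\mathbb{R}$ and a value $\upsilon$ of $\Upsilon$, form a record for the follower as follows. Use its actual record up to $j-1$. At $j$ use $\omega_j$ with $W_j^i$ replaced by $W^\perp\oplus z\varphi$, and the lineage $\mathbf{i}$. After $j$ use $\upsilon$. Let $\mathsf{I}(\upsilon)$ be the set of $z$ for which this record is regular up to $n$ and ends within $\eta$ of $\theta'(S,\upsilon)$. By \eqref{eq:meas}, this set is determined by $\mathscr{H}$ and $\upsilon$.

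On $\mathsf{E}$ we have $\zeta\in\mathsf{I}(\Upsilon)$. Condition on $\F_j$, then drop the requirement on the lineages at $j$, and finally integrate over $\zeta$, whose density is less than one. For any $\mathsf{G}\in\mathscr{G}$ this gives
\begin{equation}\label{eq:key}
\PP(\mathsf{E}\cap\mathsf{G})\leq\E\Big[\mathbb{I}_{\mathsf{G}}\int Q(S,d\upsilon)\,\mathbb{I}\{\zeta\in\mathsf{I}(\upsilon)\}\Big]\leq\E\Big[\mathbb{I}_{\mathsf{G}}\int Q(S,d\upsilon)\,\mathrm{Leb}(\mathsf{I}(\upsilon))\Big].
\end{equation}
Any two points of $\mathsf{I}(\upsilon)$ give regular records whose final iterates differ by at most $2\eta$. So Lemma \ref{lem:sep}, when it applies, bounds the diameter of $\mathsf{I}(\upsilon)$.

\emph{Step 2: the lineages differ somewhere in $[m,n]$.} Let $j$ be the last such iteration, and fix the two distinct lineages at $j$. Choose a $t$ at which they differ. At least one of the two entries at $t$ is some $i<M$. Let that level be the follower and take $\varphi=\varphi_t$. The leader does not use the increments of $W_j^i$ on block $t$, and $W^\perp$ has the same increments as $W_j^i$ elsewhere. So \eqref{eq:meas} holds.

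By Lemma \ref{lem:sep}, case 1, and \eqref{eq:key}, we have $\PP(\mathsf{E})\leq C\eta\gamma_j^{-1}e^{-\lambda(\Gamma_n-\Gamma_j)}$. Sum over $j$ and over the at most $M^{2T}$ pairs of lineages. Since $\gamma_j^{-1}\leq\gamma_j\gamma_n^{-2}$, the total is at most
$$
\frac{C\eta}{\gamma_n^2}\sum_{j\leq n}\gamma_je^{-\lambda(\Gamma_n-\Gamma_j)}\leq\frac{C'\eta}{\gamma_n^2}.
$$

\emph{Step 3: the lineages agree throughout $[m,n]$.} Except with probability $\epsilon/4$, there is a $j\in[m,2m)$ with $B_j=B_{j+1}=\mathbf{1}$ at level $l$. Let $\mathsf{G}_j$ be the event $\|\mathcal{P}_lV^l_j(\theta^l_{j-1})\|>\delta_0\Delta_l$. As $V_j^l$ is independent of $\theta_{j-1}^l$, (A4) provides a $\delta_0>0$ such that, for large $l$, all the $\mathsf{G}_j$ with $j\in[m,2m)$ hold except with probability $\epsilon/4$.

Fix such a $j$ and let level $l$ be the follower. Take $\mathbf{i}=\mathbf{i}'=\mathbf{1}$ and $i=1$. On $\mathsf{G}_j$ let $\varphi$ be $\mathcal{P}_lV^l_j(\theta^l_{j-1})$ divided by its norm; elsewhere let it be any fixed unit vector in the range of $\mathcal{P}_l$. Then $\varphi$ integrates to zero over each coarse cell. So $W^\perp$ and $W_j^1$ agree on the coarse grid, and \eqref{eq:meas} holds. On $\mathsf{G}_j$ we have $\langle V^l_j(\theta^l_{j-1}),\varphi\rangle>\delta_0\Delta_l$. Lemma \ref{lem:sep}, case 2, and \eqref{eq:key} give
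$$
\PP(\mathsf{E}\cap\mathsf{G}_j)\leq\frac{C\eta}{\gamma_j\delta_0\Delta_l}e^{-\lambda(\Gamma_n-\Gamma_j)}.
$$
The sum over $j\in[m,2m)$ is at most $C'\eta\Delta_l^{-1}e^{-\lambda\Gamma_n}$.

The exceptional events have total probability at most $\epsilon$. Adding the bounds from Steps 2 and 3 completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Choose $\kappa_1>\kappa'$ and $\delta>0$ with $\Lambda+\delta<\lambda$, and fix $\epsilon>0$. Choose $\rho$ and $m$ by Lemmas \ref{lem:reg} and \ref{lem:imp}. For large $l$ there is an event $\mathsf{R}$, of probability at least $1-\epsilon$, on which
\begin{itemize}
\item both runs are regular up to $\nb$;
\item $\|W_k^i\|_\infty\leq C'$ for all $i$ and $k\leq m$;
\item $\mathrm{osc}(W_k^i)\leq\Delta_l^{2/5}$ for all $i$ and $k\leq\nb$.
\end{itemize}
Indeed, the last condition fails with probability at most $C\nb\Delta_l^{-1}\exp(-c\Delta_l^{-1/5})$.

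Let $\tau$ be the first iteration at which some pair of indices differs. Work on $\mathsf{R}$, with $k<\tau$. The runs have the same $\sigma(k,\cdot)$ and $\Wb_k$, so by (R1) their functions $\Psi_k$ differ by at most $Ce_l$. For $k\leq m$ these functions are $C'$-Lipschitz. As $\Pi$ is $1$-Lipschitz and $D_0^l=0$, we get $|D_k^l|\leq C'e_l$ for $k\leq m$.

It follows that $d_k=D_k^l\mathbb{I}\{k\geq m\}$ satisfies \eqref{eq:rec}, with $|h_m|\leq C'e_l$ and $|h_k|\leq C'\gamma_ke_l$ for $k>m$. Here the terms with $\iota(k,t)<m$, which occur only for $k\leq2m$, have been included in $h_k$. Since $\lambda\geq0$,
$$
e^{(\Lambda+\delta)(\Gamma_k-\Gamma_j)}\leq e^{\lambda\Gamma_k}e^{-(\lambda-\Lambda-\delta)(\Gamma_k-\Gamma_j)},
$$
and Lemma \ref{lem:imp} gives
\begin{equation}\label{eq:up}
|D_k^l|\leq C'e_le^{\lambda\Gamma_k}\qquad(k<\tau,\ k\leq\nb).
\end{equation}

Let $n^*$ be the largest $n\leq\nb$ with $n\Delta_l^{\kappa'}e^{\lambda\Gamma_n}\leq1$. Let $\mathsf{R}_k$ be the event that $\tau\geq k$, that \eqref{eq:up} holds before $k$, and that (R1) at both levels and the oscillation bounds hold up to $k$. This event is determined by $\F_{k-1}$ and $\omega_k$, and it contains $\mathsf{R}\cap\{\tau\geq k\}$.

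On $\mathsf{R}_k$, while the indices of iteration $k$ agree, corresponding paths differ by at most $C'e_le^{\lambda\Gamma_k}$ and have oscillation at most $C\Delta_l^{2/5}$. By \eqref{eq:euler}, (A1) and maximality,
$$
\PP(\mathsf{R},\ \tau\leq n^*)\leq\sum_{k\leq n^*}\PP(\mathsf{R}_k,\ \tau=k)\leq C'n^*\big(e_le^{\lambda\Gamma_{n^*}}+\Delta_l^{2/5}\big)\leq C'\big(\Delta_l^{\kappa_1-\kappa'}+\Delta_l^{1/15}\big).
$$
This tends to zero, $C'e_l\leq\Delta_l^{\kappa'}$ for large $l$, and $\epsilon$ is arbitrary. The first assertion follows. For the second, take $\lambda=0$ and, without loss of generality, $\kappa'\geq\kappa/3$, so that $n^*=\nb$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
We have $n_l\asymp l^{1/(1-\alpha)}$, so $n_l\leq\nb$ for large $l$ and $\log\gamma_{n_l}=o(l)$. For the lower bound apply Theorem \ref{thm:lower} with $\eta=\exp\{l(\min\{0,x\lambda-\log2\}-\delta)\}$, and let $\epsilon\downarrow0$, $\delta\downarrow0$ and $\lambda\uparrow\Lambda$. The upper bound is trivial if $x\Lambda\geq\log2$, because $\Theta$ is bounded. Otherwise apply Theorem \ref{thm:upper} with $\lambda\downarrow\Lambda$ and $\kappa'\uparrow1$. Its bound is then exponentially small in $l$, hence smaller than $1/n_l$.
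\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
By the Minkowski and Cauchy-Schwarz inequalities,
$$
v_l\leq\Big(\sum_{p\leq l}\E[\Xi_{l,p}^2]^{1/2}\Big)^2\leq\sum_p\frac{\E[\Xi_{l,p}^2]}{\PP_P(p)},
$$
which gives \eqref{eq:second}. The first inequality also shows that \eqref{eq:conj}, with $L=l$, implies $v_l\leq C(\Delta_l^{1/2}+l^3\Delta_l)\leq C\Delta_l^{1/2}$.

Let $n$ be the least power of two with $\Delta_le^{\lambda\Gamma_n}\geq\gamma_n^2$. It tends to infinity with $l$. If $\alpha<1$, then $n=\mathcal{O}(l^{1/(1-\alpha)})$. If $\alpha=1$, then $\Gamma_n\geq\gamma\log n$ and so $n=\mathcal{O}(\Delta_l^{-1/(2+\gamma\lambda)})$. In both cases of the corollary, $n\leq\nb\leq2^l$ for $\lambda$ close to $\Lambda$ and $l$ large. Theorem \ref{thm:lower} with $\epsilon=1/4$ and $\eta=\gamma_n^2/(8C)$ gives $\PP(|D_n^l|>\eta)\geq1/2$. Hence $v_l\geq\gamma_n^4/(128C^2)$, which yields both lower bounds.

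These bounds contradict $v_l\leq C\Delta_l^{1/2}$ in case 1, and in case 2 when $\gamma\Lambda>6$. Finally, if $\E[\widehat\theta_\star^{\,2}]<\infty$ in case 1 with $L=\infty$, then \eqref{eq:second} gives $\PP_L(l)\geq v_l/\E[\widehat\theta_\star^{\,2}]$. So $\PP_L(l)\Delta_l^{-\delta}\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}

\begin{proof}
Assumption (A1) is clear. So is the second part of (A2), since $\dot u_s=x_0(1+\theta s)e^{(\theta-1)s}$.

\emph{Assumption (A3).} Write $\Delta=\Delta_l$. Averaging the particle equations shows that, at time $j\Delta$,
$$
\overline X_j(\theta)=\overline x_j(\theta)+N_l^{-1/2}\sum_{i<j}\{1+(\theta-1)\Delta\}^{j-1-i}\varepsilon_i,\qquad\overline x_j(\theta)=x_0\{1+(\theta-1)\Delta\}^j,
$$
with independent $\varepsilon_i\sim\mathcal{N}(0,\Delta)$. Locally uniformly in $\theta$, each $\theta$-derivative of $\overline x_j$ is within $\mathcal{O}(\Delta)$ of that of $x_0e^{(\theta-1)j\Delta}$. Each $\theta$-derivative of the sum is centred Gaussian with bounded variance. So the errors in (A3) are $\mathcal{O}(\Delta+N_l^{-1/2}\Delta^{-1})$ in every $L^q$. If the rerun uses the same Brownian motions, the difference quotient is an average of derivatives and the errors are $\mathcal{O}(\Delta+N_l^{-1/2})$.

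\emph{Assumption (A4).} Let $\overline V=\E[V^l(\theta)]$. From $\overline x_{j+1}-\overline x_j=\Delta(\theta-1)\overline x_j$ we get
$$
\overline V_{j+1}-\overline V_j=\Delta\,\partial_s\dot u_{j\Delta}(\theta)+\mathcal{O}(\Delta^2),\qquad\partial_s\dot u_s=x_0\{2\theta-1+\theta(\theta-1)s\}e^{(\theta-1)s}.
$$
There is no $\theta$ for which the last function vanishes identically. Hence $\|\mathcal{P}_l\overline V\|=\tfrac\Delta2\|\partial_s\dot u\|+\mathcal{O}(\Delta^2)\geq c\Delta$ for large $l$, uniformly on $\Theta$. With $\varphi=\mathcal{P}_l\overline V/\|\mathcal{P}_l\overline V\|$ we have $\|\mathcal{P}_lV^l\|\geq|\langle V^l,\varphi\rangle|$, and $\langle V^l,\varphi\rangle$ is Gaussian with a mean $\mu\geq c\Delta$. Whatever its variance, such a variable lies in $[-r\mu,r\mu]$ with probability at most $Cr$ when $r\leq1/2$. This proves (A4).

\emph{Reduction to $R=\infty$.} Let $\mathsf{O}$ be the set of data for which, at $R=\infty$, the function $\dot\ell$ has exactly one zero in $\Theta$, this zero is interior, and $J>0$. The set $\mathsf{O}$ is open and $(J,\Lambda)$ is continuous on it. Clipping changes $G_1G_2$ by at most $C\,\mathbb{I}\{|X_1|\vee|X_2|>R\}$. By the Cameron-Martin formula and the Cauchy-Schwarz inequality, $\ell$, $\dot\ell$, $\ddot\ell$ and $\overline F_2$ therefore converge as $R\to\infty$, uniformly on $\Theta$ and on compact sets of data.

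So on each compact subset of $\mathsf{O}$, (A2) holds for large $R$ and $(J,\Lambda)$ converges uniformly. The law of the data also converges in total variation. It is thus enough to prove parts 1 and 2 for $R=\infty$, with $y\in\mathsf{O}$ in place of (A2).

\emph{Part 1.} Let $\varrho=\Sigma_{12}/\Sigma_{11}>0$ and $z=e^{\theta-1}-\varrho/2$. Then $Y_1$ and $Y_2-\varrho Y_1$ are independent, with means $z+\varrho/2$ and $z^2-\varrho^2/4$. Denote their variances by $\varsigma_1^2$ and $\varsigma_2^2$. For $\chi\in(0,1)$ take
$$
y_1=\frac\varrho2,\qquad y_2=\frac{\varrho^2}4+\frac{\chi\varsigma_2^2}{2\varsigma_1^2},\qquad\text{so that}\qquad\ell(\theta)=\textrm{const}-\frac{(1-\chi)z^2}{2\varsigma_1^2}-\frac{z^4}{2\varsigma_2^2}.
$$
The only stationary point on $\mathbb{R}$ is $\ts=1+\log(\varrho/2)$, and we take any $\Theta$ with $\ts$ in its interior. There $I=\varrho^2/(4\varsigma_1^2)$ and $J=(1-\chi)I$. By \eqref{eq:IJ}, $\Lambda/J=\chi/(1-\chi)$. This exceeds $A$ for $\chi$ close to one, and the inequality persists in a neighbourhood of $y$.

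\emph{Part 2.} Put $\psi(\theta)=\Sigma^{-1/2}(e^{\theta-1},e^{2(\theta-1)})^\top$. The vectors $\dot\psi$ and $\ddot\psi$ are linearly independent for every $\theta$. Choose $\Theta$, with $\theta_\circ$ in its interior, so small that $|\psi(\theta)-\psi(\theta_\circ)|^2$ has a positive second derivative on it. Write $\Sigma^{-1/2}Y=x_0\psi(\theta_\circ)+\varepsilon$, where $\varepsilon$ is standard normal in $\mathbb{R}^2$.

Fix $\varepsilon$ and let $x_0\to\infty$. Then $\ell/x_0^2\to-\frac12|\psi-\psi(\theta_\circ)|^2$ in $C^2(\Theta)$, so eventually $Y\in\mathsf{O}$. From $\ell(\ts)\geq\ell(\theta_\circ)$ we get $x_0|\psi(\ts)-\psi(\theta_\circ)|\leq2|\varepsilon|$, and hence $\ts-\theta_\circ=\mathcal{O}(1/x_0)$. The residual
$$
\Sigma^{-1/2}Y-x_0\psi(\ts)=\varepsilon-x_0(\ts-\theta_\circ)\dot\psi(\ts)+\mathcal{O}(1/x_0)
$$
is orthogonal to $\dot\psi(\ts)$. It therefore converges to the component $\varepsilon^\perp$ of $\varepsilon$ orthogonal to $\dot\psi(\theta_\circ)$. By \eqref{eq:IJ}, $\Lambda/x_0\to\ddot\psi(\theta_\circ)^\top\varepsilon^\perp$, which is centred Gaussian with positive variance. So each sign of $\Lambda$ has limiting probability $1/2$.
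\end{proof}

\end{document}
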